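\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbf{Ent}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sign}{\operatorname{sign}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\sl From modified logarithmic Sobolev inequalities back to log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gentil's modified logarithmic Sobolev inequality for a convex potential is an equality at every translate of the measure. We prove a converse. Let $\mu=e^{-\phi}dx$ be a probability measure on $\R^n$, where $\phi$ grows at least linearly and $\nabla\phi$ subexponentially. Consider all valid inequalities $\Ent_\mu(e^g)\le\int H(x,\nabla g)e^gd\mu$ with $H$ bounded below and convex in the gradient. One of them is an equality at all translates if and only if $\phi$ is convex. More precisely, the least uniform bound on the deficit of the translates is the entropy gap between $\mu$ and the log-concave measure whose score has the same law. On the line, we show that the $\mathcal C^1$ extremals of a regular $H$ are totally ordered by likelihood ratio, and we prove a converse for one-parameter families under regularity and range conditions.

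\begin{center}{\bf R\'esum\'e}\end{center}

Sous des hypoth\`eses de croissance sur le potentiel, les translat\'ees d'une mesure sur $\R^n$ saturent toutes une m\^eme in\'egalit\'e de Sobolev logarithmique modifi\'ee, de hamiltonien minor\'e et convexe en le gradient, si et seulement si la mesure est log-concave. Nous calculons le d\'eficit minimal lorsqu'elle ne l'est pas. Sur la droite, nous relions les fonctions extr\'emales aux familles \`a rapport de vraisemblance monotone.
\end{abstract}

\section{Introduction}

A modified logarithmic Sobolev inequality bounds an entropy by a local function of the gradient. Let $d\mu=e^{-\phi}dx$ be a probability measure on $\R^n$. The inequalities considered here have the form
\begin{equation}\label{eq-lsi}
\Ent_\mu(e^g):=\int e^g\log\frac{e^g}{\int e^gd\mu}\,d\mu\le\int H(x,\nabla g(x))\,e^{g(x)}d\mu(x).
\end{equation}
Gross's inequality is the case of the standard Gaussian measure with $H(x,p)=|p|^2/2$.

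Refining an argument of Bobkov and Ledoux \cite{BL}, Gentil \cite{Gen} deduced the following results from the Pr\'ekopa--Leindler inequality. The potential $\phi$ is $\mathcal C^2$, strictly convex and superlinear, and satisfies an integrability condition. Its Legendre transform is denoted by $\phi^*$.
\begin{itemize}
\item (Theorems 2.1 and 3.6 of \cite{Gen}) Inequality \eqref{eq-lsi} holds with $H$ equal to
\begin{equation}\label{eq-gentil}
G_\phi(x,p)=x\cdot p-\phi^*(\nabla\phi(x))+\phi^*(\nabla\phi(x)-p).
\end{equation}
It is an equality when $e^g\mu$ is a translate of $\mu$, that is, for the functions
\begin{equation}\label{eq-ga}
g_a(x)=\phi(x)-\phi(x-a),\qquad a\in\R^n.
\end{equation}
\item (Corollary 2.4 of \cite{Gen}) If $U$ is bounded, the measure with potential $\phi+U$ satisfies \eqref{eq-lsi} with $H=e^{2\osc(U)}G_\phi$.
\end{itemize}

The second result allows non-convex potentials but gives up the equality cases. Since $H$ may depend on $x$ in an arbitrary way, one could hope to recover them by a better choice. \emph{Which measures satisfy an inequality \eqref{eq-lsi} that is an equality at all their translates, and how close can the other measures come?}

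To make this precise, call $g$ a \emph{test function} if it is locally Lipschitz and $\int(1+|g|)e^gd\mu<\infty$. A \emph{Hamiltonian} is a Borel function $H:\R^n\times\R^n\to(-\infty,+\infty]$ that is bounded below, and convex and lower semicontinuous in its second variable. The deficit of a test function is
\[
\Delta_H(g)=\int H(x,\nabla g)e^gd\mu-\Ent_\mu(e^g).
\]
We say that $H$ is \emph{admissible} if $\Delta_H\ge0$ on all test functions, and then that $g$ is \emph{extremal} if $\Delta_H(g)=0$.

Our main result answers the question when $\phi$ grows at least linearly and $\nabla\phi$ subexponentially. Write $\rho=e^{-\phi}$ and $h(f)=-\int f\log f\,dx$, and call $-\nabla\log f$ the \emph{score} of a density $f$. The moment measure theorem of Cordero-Erausquin and Klartag \cite{CK} provides a log-concave density $\rho^\sharp$ whose score, under $\rho^\sharp$, has the same law as the score of $\rho$ under $\rho$. We prove that
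\begin{equation}\label{eq-main}
\min_{H\text{ admissible}}\ \sup_{a\in\R^n}\ \Delta_H(g_a)=h(\rho)-h(\rho^\sharp),
\end{equation}
and that this number is zero exactly when $\phi$ is convex. Within this class of potentials, the existence of an inequality with the extremals \eqref{eq-ga} therefore characterizes log-concavity.

On the line we can treat other families than translates. If $H$ is finite and $H$ and $\partial_pH$ are continuous, then the difference of any two $\mathcal C^1$ extremals is monotone. Conversely, a regular family with monotone likelihood ratio, whose slopes cover $\R$ at each point, is exactly the set of normalized $\mathcal C^1$ extremals of an explicit Hamiltonian. For continuous $U$, this yields a sharp form of the perturbation result above in dimension one.

Earlier work mostly fixes the form of $H$. It then looks for measures satisfying the inequality, as in \cite{BR,BK,CC}, or for the extremals, as in \cite{Car,BDK}. The closest precedent that we know for optimizing the inequality at a given function is due to Lutwak, Yang and Zhang \cite{LYZ}, who find the best norm in a Sobolev inequality by solving a Minkowski problem. Likewise, if one only allows the translation invariant Euclidean inequalities of \cite{AGK,Gen}, the minimum in \eqref{eq-main} is the variational problem solved in \cite{CK}; see also \cite{San}. The new part of \eqref{eq-main} is the lower bound for position-dependent Hamiltonians. These obey no upper bound and have no regularity in $x$, so we do not try to average them over translations. We compare instead two decompositions of a single density.

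Our one-dimensional statements are entropic counterparts of known facts on weighted Poincar\'e inequalities; see Lemma~2.3 and Theorem~2.4 of \cite{GS} and the references there. For the classical logarithmic Sobolev inequality on the line, monotonicity of the extremals is due to Miclo \cite{Mic}.

\medskip
Section~\ref{sec-main} has two parts: the proof of \eqref{eq-main}, followed by remarks and examples. Section~\ref{sec-line} contains the results on the line and their application to perturbed potentials.

\section{Inequality for non-convex potentials}\label{sec-main}

\subsection{The main theorem}

In this section $\phi:\R^n\to\R$ is locally Lipschitz, $\int e^{-\phi}dx=1$, and
\begin{equation}\tag{\bf H}\label{hyp}
\liminf_{|x|\to\infty}\frac{\phi(x)}{|x|}>0,\qquad e^{-\eps|x|}\,|\nabla\phi(x)|\in L^\infty(\R^n)\quad\text{for every }\eps>0.
\end{equation}
Then $e^{-\eps|x|}\phi(x)$ is also bounded for every $\eps>0$, and each $g_a$ is a test function.

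We use the following theorem from \cite{CK}. A convex function $\psi:\R^n\to(-\infty,+\infty]$ is called essentially continuous if it is lower semicontinuous and its discontinuity points form an $\mathcal H^{n-1}$-null set.

\medskip\noindent{\bf Moment measure theorem.} {\it Let $m$ be a probability measure on $\R^n$ with finite first moment, centered, and not supported in a hyperplane. There is an essentially continuous convex function $\psi$, unique up to translation, such that $\int e^{-\psi}dx=1$ and $\nabla\psi$ maps $e^{-\psi}dx$ to $m$. Moreover $\psi^*\in L^1(m)$, and
\begin{equation}\label{eq-min}
\int\psi^*dm\le\int\chi^*dm\qquad\text{for every convex $\chi$ with }\int e^{-\chi}dx=1.
\end{equation}}

We always choose $e^{-\psi}$ centered. Apply \eqref{eq-min} to $\chi=t\psi(\cdot/t)+\log\big(t^n\int e^{-t\psi}dx\big)$ and differentiate at $t=1$. This gives
\begin{equation}\label{eq-value}
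\int\psi^*dm=n-h(e^{-\psi}).
\end{equation}

From now on $m$ is the image of $\mu$ under $\nabla\phi$. It is centered because $\rho\in W^{1,1}(\R^n)$. It is not supported in a hyperplane, since otherwise $\rho$ would be constant in some direction. Let $\psi$ be the associated convex function, and set
\[
\rho^\sharp=e^{-\psi},\qquad \delta(\phi)=h(\rho)-h(\rho^\sharp).
\]

\begin{theorem}\label{thm-main}
Assume that $\phi$ satisfies \eqref{hyp}.
\begin{enumerate}
\item[(i)] The Hamiltonian
\[
H^\sharp(x,p)=\phi(x)+\psi^*(\nabla\phi(x)-p)-n
\]
is admissible, and $\Delta_{H^\sharp}(g_a)=\delta(\phi)$ for every $a\in\R^n$.
\item[(ii)] Every admissible Hamiltonian $H$ satisfies $\displaystyle\esssup_{a\in\R^n}\Delta_H(g_a)\ge\delta(\phi)$.
\item[(iii)] We have $\delta(\phi)\ge0$, with equality if and only if $\phi$ is convex.
\end{enumerate}
In particular, there is an admissible Hamiltonian for which all the $g_a$, or almost all of them, are extremal if and only if $\phi$ is convex.
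\end{theorem}

The first lemma is the Euclidean inequality of \cite{AGK,Gen}. We need it for non-smooth potentials and with its equality case, so we include the standard transport proof, which goes back to \cite{Cor}.

\begin{lemma}\label{lem-eucl}
Let $f$ be a positive, locally Lipschitz probability density such that $f\log f$ and $\psi^*(-\nabla\log f)f$ are integrable. Then
\[
\int f\log f\,dx\le\int\psi^*(-\nabla\log f)\,f\,dx-n,
\]
and equality implies that $f$ is a translate of $e^{-\psi}$.
\end{lemma}

\begin{proof}
By McCann's theorems \cite{Mc1,Mc2}, there is a convex function $u$ whose gradient maps $f\,dx$ to $e^{-\psi}dx$, and $f=e^{-\psi(\nabla u)}\det D^2u$ almost everywhere. Here $D^2u$ is the absolutely continuous part of the Hessian. Since $f>0$, the function $u$ is finite on $\R^n$. Let $\nu\ge0$ be its distributional Laplacian.

Take a smooth compactly supported $\zeta$, with $0\le\zeta\le1$ and $\zeta=1$ near $0$, and put $\zeta_R=\zeta(\cdot/R)$. As $\int|\nabla u|f\,dx<\infty$, integration by parts and Young's inequality give
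\[
\int\zeta_Rf\,d\nu\le\int\zeta_R\big[\psi(\nabla u)+\psi^*(-\nabla\log f)\big]f\,dx+O(1/R).
\]
Let $R\to\infty$ and use $\log\det D^2u\le\operatorname{tr}D^2u-n$. We obtain
\[
\int f\log f\,dx\le\int f\,d\nu-n-\int\psi(\nabla u)f\,dx\le\int\psi^*(-\nabla\log f)f\,dx-n.
\]
In case of equality, $D^2u=\mathrm{Id}$ almost everywhere and $\nu$ has no singular part. The distributional Hessian of $u$ is then the identity, so $\nabla u$ is a translation.
\end{proof}

Next we replace $\rho^\sharp$ by a density whose score takes finitely many values and is strictly less spread out than the score of $\rho$.

\begin{lemma}\label{lem-poly}
For every $\eta>0$ there are a number $\lambda\in(0,1)$, a finite Borel partition $(C_i)$ of $\R^n$ with $w_i:=\mu(C_i)>0$, and a probability density $\sigma=e^{-\chi}$ with $\chi$ convex and Lipschitz on $\R^n$, such that:
\begin{itemize}
\item the vectors $q_i=w_i^{-1}\int_{C_i}\nabla\phi\,d\mu$ are distinct and span $\R^n$;
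\item $\nabla\chi$ maps $\sigma\,dx$ to $\sum_iw_i\delta_{\lambda q_i}$;
\item $h(\sigma)\le h(\rho^\sharp)+\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X$ have law $\mu$. Choose finite partitions of $\R^n$ for which the conditional expectations $Q_N$ of $\nabla\phi(X)$ converge to $\nabla\phi(X)$ in $L^1$. After merging cells, we may assume that all cells have positive measure and give distinct values $q_i$ of $Q_N$. The law $m_N$ of $Q_N$ is centered, and
\[
\kappa_N:=\min_{|e|=1}\E|e\cdot Q_N|\longrightarrow\min_{|e|=1}\E|e\cdot\nabla\phi(X)|>0.
\]
For large $N$, the moment measure theorem thus associates with $m_N$ a centered density $\sigma_N=e^{-\psi_N}$.

We first check that $\psi_N$ is Lipschitz. The function $\tilde\psi(y)=\max_i\,(q_i\cdot y-\psi_N^*(q_i))$ satisfies $\tilde\psi\le\psi_N$ and $\tilde\psi^*(q_i)\le\psi_N^*(q_i)$. The integral $Z=\int e^{-\tilde\psi}dy\ge1$ is finite, because $0$ is interior to the convex hull of the $q_i$. Applying \eqref{eq-min} to $\tilde\psi+\log Z$ gives $Z\le1$. Hence $\psi_N=\tilde\psi$.

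We show now that $(\sigma_N)$ is tight. Let $Y_N$ have density $\sigma_N$, fix a unit vector $e$, and put
\[
A(y)=\tfrac12\big(\sign(e\cdot y)-\E\sign(e\cdot Y_N)\big),\qquad \xi=\E[A(Y_N)Y_N],
\]
\[
B(q)=\tfrac12\big(\sign(\xi\cdot q)-\E\sign(\xi\cdot Q_N)\big).
\]
The measure $(1+A(y)B(q))\,\sigma_N(y)dy\,dm_N(q)$ is a coupling of $\sigma_N$ and $m_N$. Under this coupling the mean of $y\cdot q$ is
\[
\tfrac12\E|\xi\cdot Q_N|\ge\tfrac12\kappa_N\,e\cdot\xi=\tfrac14\kappa_N\E|e\cdot Y_N|.
\]
By Young's inequality and \eqref{eq-value}, this mean is at most $\E\psi_N(Y_N)+\E\psi_N^*(Q_N)=n$. So $\E|e\cdot Y_N|\le4n/\kappa_N$, which gives tightness.

Let $Z_{N,R}=\mathbb P(|Y_N|\le R)$. Define $\psi_{N,R}$ as $\psi_N+\log Z_{N,R}$ on the ball $\{|y|\le R\}$ and as $+\infty$ outside. Its Legendre transform is $R$-Lipschitz and at most $\psi_N^*-\log Z_{N,R}$. By \eqref{eq-min} and \eqref{eq-value},
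\[
n-h(\rho^\sharp)\le\E\psi_{N,R}^*(\nabla\phi(X))\le n-h(\sigma_N)-\log Z_{N,R}+R\,\E|\nabla\phi(X)-Q_N|.
\]
Letting $N\to\infty$ and then $R\to\infty$, we get $\limsup h(\sigma_N)\le h(\rho^\sharp)$. It remains to take $\sigma(y)=\lambda^n\sigma_N(\lambda y)$, with $N$ large and $\lambda$ close to $1$.
\end{proof}

The main step comes next. For any density $\pi$, the convolution $\pi*\rho*\sigma$ is a mixture of translates of $\rho$, and also a mixture of translates of $\sigma$. When $\pi$ varies slowly, the scores in these two mixtures can be compared in the convex order at every point.

\begin{lemma}\label{lem-exchange}
Let $\sigma=e^{-\chi}$ be given by Lemma~\ref{lem-poly}. Let $X,Y,P$ be independent, with densities $\rho$, $\sigma$ and $\pi(x)=c_\eps e^{-\eps|x|}$, and let $S=X+Y+P$. If $\eps>0$ is small enough, then
\begin{equation}\label{eq-exchange}
\E\big[W(\nabla\chi(Y))\,\big|\,S=x\big]\le\E\big[W(\nabla\phi(X))\,\big|\,S=x\big]
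\end{equation}
for every $x\in\R^n$ and every lower semicontinuous convex $W:\R^n\to(-\infty,+\infty]$ that is bounded below.
\end{lemma}

\begin{proof}
The law of $(X,Y)$ given $S=x$ has density $k_x=\pi(x-X-Y)/\E\pi(x-X-Y)$ with respect to the unconditional law. The triangle inequality gives bounds that do not depend on $x$:
\[
\frac{e^{-\eps|X+Y|}}{\E e^{\eps|X+Y|}}\le k_x\le\frac{e^{\eps|X+Y|}}{\E e^{-\eps|X+Y|}}.
\]
Set
\[
\alpha_i=\mathbb P(\nabla\chi(Y)=\lambda q_i\mid S=x),\quad \beta_j=\mathbb P(X\in C_j\mid S=x),\quad q_j'=\E[\nabla\phi(X)\mid X\in C_j,\,S=x].
\]
By \eqref{hyp}, the variable $(1+|\nabla\phi(X)|)e^{\eps|X+Y|}$ is integrable for small $\eps$. Dominated convergence then shows that, as $\eps\to0$,
\begin{equation}\label{eq-unif}
\alpha_i\to w_i,\qquad\beta_j\to w_j,\qquad q_j'\to q_j,\qquad\text{uniformly in }x.
\end{equation}

The two scores have exactly the same conditional mean, as in Blachman's proof of Stam's inequality \cite{Bla}. Indeed, integrating by parts in $X$ or in $Y$ gives
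\[
\E[\nabla\phi(X)\pi(x-X-Y)]=-\E\nabla\pi(x-X-Y)=\E[\nabla\chi(Y)\pi(x-X-Y)].
\]
In our notation,
\begin{equation}\label{eq-means}
\bar q:=\sum_j\beta_jq_j'=\sum_i\alpha_i\lambda q_i.
\end{equation}

We look for numbers $\gamma_{ij}\ge0$ such that
\begin{equation}\label{eq-mart}
\sum_j\gamma_{ij}=\alpha_i,\qquad\sum_i\gamma_{ij}=\beta_j,\qquad\sum_j\gamma_{ij}q_j'=\alpha_i\lambda q_i.
\end{equation}
The first two conditions are satisfied by
\[
\gamma^0_{ij}=\lambda w_i\mathbf 1_{i=j}+(1-\lambda)w_iw_j+(\alpha_i-w_i)w_j+w_i(\beta_j-w_j).
\]
Let $d_i=\alpha_i\lambda q_i-\sum_j\gamma^0_{ij}q_j'$ be the error in the third. By \eqref{eq-means}, $\sum_id_i=0$. By \eqref{eq-unif} and $\sum_jw_jq_j=0$, we have $d_i\to0$ uniformly in $x$. The matrix $\Gamma=\sum_j\beta_j(q_j'-\bar q)\otimes(q_j'-\bar q)$ converges uniformly to the invertible matrix $\sum_jw_jq_j\otimes q_j$. For small $\eps$ we may therefore define
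\[
\gamma_{ij}=\gamma^0_{ij}+\beta_j\,d_i\cdot\Gamma^{-1}(q_j'-\bar q).
\]
The added term has zero row and column sums, and it contributes $d_i$ to $\sum_j\gamma_{ij}q_j'$. So \eqref{eq-mart} holds. Moreover $\gamma_{ij}\to\lambda w_i\mathbf 1_{i=j}+(1-\lambda)w_iw_j>0$ uniformly in $x$, so all the $\gamma_{ij}$ are positive for small $\eps$.

Two applications of Jensen's inequality now give
\[
\sum_i\alpha_iW(\lambda q_i)\le\sum_j\beta_jW(q_j')\le\E[W(\nabla\phi(X))\mid S=x].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
(i) The function $\phi$ is bounded below, and $\psi^*\ge-\psi(0)>-\infty$ because $\rho^\sharp$ is centered. So $H^\sharp$ is a Hamiltonian. Let $g$ be a test function with $\int e^gd\mu=1$ and $\Delta_{H^\sharp}(g)<\infty$, and put $f=e^{g-\phi}$. Then $\phi f$, $\psi^*(-\nabla\log f)f$ and $f\log f$ are integrable, and
\[
\Delta_{H^\sharp}(g)=\int\psi^*(-\nabla\log f)f\,dx-n+h(f).
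\]
This is nonnegative by Lemma~\ref{lem-eucl}. For $g=g_a$ it equals $\int\psi^*dm-n+h(\rho)$, which is $\delta(\phi)$ by \eqref{eq-value}.

(iii) Part (i) gives $\delta(\phi)\ge0$. If $\delta(\phi)=0$, then $f=\rho$ is an equality case of Lemma~\ref{lem-eucl}, so $\phi$ is a translate of $\psi$ and is convex. Conversely, if $\phi$ is convex, then $\psi$ is a translate of $\phi$ by uniqueness in the moment measure theorem.

(ii) Fix $\eta>0$, and take $\sigma$, $\eps$, $X$, $Y$, $P$, $S$ as in Lemmas~\ref{lem-poly} and~\ref{lem-exchange}. Apply \eqref{eq-exchange} to $W(q)=H(x,\nabla\phi(x)-q)$ and integrate with respect to the law of $S$:
\begin{equation}\label{eq-compare}
\E H\big(S,\nabla\phi(S)-\nabla\chi(Y)\big)\le\E H\big(S,\nabla\phi(S)-\nabla\phi(X)\big).
\end{equation}
Since $H$ is bounded below, both sides can be computed by conditioning. Also $\E|\phi(S)|<\infty$ by \eqref{hyp}, because $S$ has an exponential moment.

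Given $Y+P=a$, the vector $S$ has law $e^{g_a}\mu$, and $\nabla\phi(S)-\nabla\phi(X)=\nabla g_a(S)$. Since $\Ent_\mu(e^{g_a})=\E\phi(X+a)-h(\rho)$, the right-hand side of \eqref{eq-compare} equals
\[
\E\Delta_H(g_{Y+P})+\E\phi(S)-h(\rho).
\]

Given $X+P=b$, the vector $S$ has law $e^{\tilde g_b}\mu$, where $\tilde g_b(x)=\phi(x)-\chi(x-b)$, and $\nabla\phi(S)-\nabla\chi(Y)=\nabla\tilde g_b(S)$. By \eqref{hyp}, $\tilde g_b$ is a test function, and its entropy is $\E\phi(Y+b)-h(\sigma)$. As $H$ is admissible, the left-hand side of \eqref{eq-compare} is at least $\E\phi(S)-h(\sigma)$.

The finite term $\E\phi(S)$ cancels, and we are left with
\[
\E\Delta_H(g_{Y+P})\ge h(\rho)-h(\sigma)\ge\delta(\phi)-\eta.
\]
The vector $Y+P$ has a density and $\eta$ is arbitrary, so (ii) follows.
\end{proof}

\subsection{Remarks and examples}

When $\phi$ is convex, $\psi$ is a translate of $\phi$. An integration by parts then shows that $H^\sharp$ and $G_\phi$ give the same inequality on compactly supported functions $g$. So Theorem~\ref{thm-main}(i) extends Gentil's inequality to all potentials satisfying \eqref{hyp}, and part (ii) says that no other extension has a smaller worst-case deficit on the translates.

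\begin{remark}
In dimension one the constant is explicit. Let $F$ be the distribution function of $\mu$ and let $I=\rho\circ F^{-1}$, so that $I'=-\phi'\circ F^{-1}$ on $(0,1)$. Put
\[
I^\sharp(t)=\sup\Big\{\int_AI'(s)\,ds\ :\ A\subset(0,1),\ |A|=t\Big\}.
\]
This function is concave and vanishes at $0$ and $1$, and its derivative is the decreasing rearrangement of $I'$. The law whose quantile function has derivative $1/I^\sharp$ thus has a continuous log-concave density, whose score has law $m$. By uniqueness this density is a translate of $\rho^\sharp$. Hence
\[
\delta(\phi)=\int_0^1\log\frac{I^\sharp(t)}{I(t)}\,dt.
\]
\end{remark}

\begin{remark}
A uniformly small perturbation can force an arbitrarily large deficit. Fix $\eta>0$ and consider $\phi_k(x)=x^2/2+\eta\sin(kx)+c_k$, where $c_k$ is the normalizing constant. The function $I$ is bounded uniformly in $k$. On the other hand, $\max I^\sharp=\frac12\int|\phi_k'|e^{-\phi_k}dx$ grows linearly in $k$, and $I^\sharp(t)\ge\min(t,1-t)\max I^\sharp$ by concavity. Therefore $\delta(\phi_k)\ge\log k-C_\eta$.
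\end{remark}

\begin{remark}
A mixture of $k$ translates of one log-concave density costs at most $\log k$, however far apart they are. Let $\rho=\sum_{i=1}^kw_ie^{-V(\cdot-a_i)}$, where $(w_i)$ is a probability vector and $V$ is a normalized convex potential satisfying \eqref{hyp}. By \eqref{eq-min}, \eqref{eq-value} and Jensen's inequality,
\[
n-h(\rho^\sharp)\le\int V^*(\nabla\phi)\,d\mu\le\int V^*(\nabla V)e^{-V}dx=n-h(e^{-V}).
\]
Since $h(\rho)\le h(e^{-V})-\sum_iw_i\log w_i$, we get $\delta(\phi)\le-\sum_iw_i\log w_i\le\log k$.
\end{remark}

\begin{remark}
We do not know whether the characterization of convexity persists without \eqref{hyp} when $n\ge2$, nor whether small translates suffice there. A lattice of translates does not suffice, even for $n=1$; see Remark~\ref{rem-lattice}.
\end{remark}

\section{Extremal functions on the line}\label{sec-line}

\subsection{The likelihood ratio order}

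In this section $n=1$ and $\phi$ is continuous. Hypothesis \eqref{hyp} is not assumed. A Hamiltonian is \emph{regular} if it is finite and if $H$ and $\partial_pH$ are continuous on $\R^2$. A test function is \emph{normalized} if $\int e^gd\mu=1$.

\begin{theorem}\label{thm-chain}
Let $H$ be a regular admissible Hamiltonian on the line. If $g_1$ and $g_2$ are $\mathcal C^1$ extremals, then $g_1-g_2$ is monotone.
\end{theorem}

The proof rests on the following lemma, in which two tangent extremals are cut and glued.

\begin{lemma}\label{lem-tangent}
Under the assumptions of Theorem~\ref{thm-chain}, suppose that $g_1,g_2$ are normalized and that $g_1'(x_0)=g_2'(x_0)$. Then $g_1(x_0)=g_2(x_0)$, and $e^{g_1}\mu$ and $e^{g_2}\mu$ give the same mass to $(-\infty,x_0]$.
\end{lemma}

\begin{proof}
Put $D_i(x)=\int_{-\infty}^x(H(y,g_i')-g_i)e^{g_i}d\mu$, so that $D_i(\pm\infty)=0$. Let $\zeta$ be a $\mathcal C^1$ function whose derivative has compact support. The derivative of $t\mapsto\Delta_H(g_i+t\zeta)$ vanishes at $t=0$, which reads
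\[
\int\partial_pH(x,g_i')\,\zeta'e^{g_i}d\mu+\int\zeta\,dD_i=0.
\]
Integrating by parts, we find $D_i(x)=\partial_pH(x,g_i'(x))\,e^{g_i(x)-\phi(x)}$ for all $x$. In particular,
\[
D_1(x_0)=cD_2(x_0),\qquad\text{where } c=e^{g_1(x_0)-g_2(x_0)}.
\]

By symmetry we may assume that $c\ge1$. Let $L_i$ and $R_i=1-L_i$ be the masses of $e^{g_i}\mu$ to the left and to the right of $x_0$. Let $g$ be equal to $g_1$ on the left of $x_0$ and to $g_2+\log c$ on the right, and let $\tilde g$ be defined by the opposite choice. Both are test functions, and their exponentials have masses $M=L_1+cR_2$ and $\tilde M=cL_2+R_1$. In their deficits the terms $D_1(x_0)$ and $cD_2(x_0)$ cancel, so
\[
0\le\Delta_H(g)=M\log M-R_2\,c\log c,\qquad0\le\Delta_H(\tilde g)=\tilde M\log\tilde M-L_2\,c\log c.
\]

If $c>1$, these inequalities force $M>1$ and $\tilde M>1$. As $M+\tilde M=1+c$, both masses lie in $(1,c)$. Strict convexity of $t\log t$ then gives $M\log M+\tilde M\log\tilde M<c\log c$, which contradicts the sum of the two inequalities. So $c=1$. Now $M,\tilde M\ge1$ and $M+\tilde M=2$, whence $M=1$ and $L_1=L_2$.
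\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-chain}]
Normalize $g_1$ and $g_2$, and suppose that $d=g_1-g_2$ is not identically zero. Then $d$ takes both signs. By Lemma~\ref{lem-tangent} it vanishes at each of its critical points, hence also between any two of its zeros. Its zero set is thus a compact interval, possibly a point. On the two sides of this interval $d$ has opposite signs and no critical point, so $d$ is monotone.
\end{proof}

For regular Hamiltonians on the line, the converse to Gentil's theorem thus needs neither growth conditions nor large translates.

\begin{corollary}
Let $\phi\in\mathcal C^1(\R)$ and let $H$ be regular and admissible. If the zero function and the functions $g_{a_k}$ are extremal for a sequence of nonzero $a_k\to0$, then $\phi$ is convex.
\end{corollary}

\begin{proof}
The functions $g_{a_k}/a_k$ are monotone and converge pointwise to $\phi'$. So $\phi$ is convex or concave, and concavity is excluded because $e^{-\phi}$ is integrable.
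\end{proof}

We turn to the converse of Theorem~\ref{thm-chain}. Let $\ell\in\mathcal C^1(\R^2)$ be such that $\ell(\cdot,0)=0$ and every $\ell_a=\ell(\cdot,a)$ is a normalized test function. Write
\[
\rho_a=e^{\ell_a-\phi},\qquad s(x,a)=\partial_x\ell(x,a),\qquad F(x,a)=\int_{-\infty}^x\rho_a(y)\,dy.
\]

\begin{theorem}\label{thm-mlr}
Assume that:
\begin{enumerate}
\item[(a)] for every $x$, the map $a\mapsto s(x,a)$ is an increasing bijection of $\R$;
\item[(b)] $F$ is $\mathcal C^1$, the function $v(x,a)=-\partial_aF(x,a)/\rho_a(x)$ is positive, and
\[
\lim_{|x|\to\infty}\rho_b(x)\sup_{|a|\le A}v(x,a)=0\qquad\text{for all }b\in\R,\ A>0.
\]
\end{enumerate}
Then
\begin{equation}\label{eq-H}
H(x,p)=\sup_{b\in\R}\int_0^b\big(p-s(x,a)\big)v(x,a)\,da
\end{equation}
is a regular admissible Hamiltonian, with $H\ge0$ and $H(x,0)=0$. Its normalized $\mathcal C^1$ extremals are exactly the functions $\ell_a$, $a\in\R$.
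\end{theorem}

The graphs of the functions $F(\cdot,a)$ play the role of a field of extremals, as in Weierstrass's method in the calculus of variations.

\begin{proof}
The supremum in \eqref{eq-H} is attained only at the solution $b=b(x,p)$ of $s(x,b)=p$, which is continuous in $(x,p)$. Hence $\partial_pH=\int_0^{b(x,p)}v\,da$, and $H$ is regular. Clearly $H\ge0$, and $H(x,0)=0$ because $s(x,0)=0$.

Put $K(x,b)=\rho_0(x)\int_0^bv\,da=-\int_0^be^{-\ell}\partial_aF\,da$. Since $\partial_x\partial_aF=\rho_a\partial_a\ell$, we have
\begin{equation}\label{eq-K}
\partial_bK=\rho_0\,v(x,b),\qquad\partial_xK=-\rho_0\Big(\int_0^bs\,v\,da+\ell(x,b)\Big).
\end{equation}

First let $g$ be a normalized test function such that $s(x,-A)\le g'(x)\le s(x,A)$ almost everywhere, for some $A>0$. Then $g-\ell_{-A}$ is nondecreasing and $g-\ell_A$ is nonincreasing. The distribution function $F_g$ of $e^g\mu$ therefore lies between $F(\cdot,A)$ and $F(\cdot,-A)$. So there is a $\mathcal C^1$ function $\alpha:\R\to[-A,A]$ with $F(x,\alpha(x))=F_g(x)$. Differentiating this relation gives
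\begin{equation}\label{eq-alpha}
v(x,\alpha)\,\alpha'=1-e^{g-\ell(x,\alpha)}\le\ell(x,\alpha)-g.
\end{equation}
By \eqref{eq-K} and \eqref{eq-alpha}, almost everywhere,
\begin{equation}\label{eq-calib}
\frac{d}{dx}\big[e^gK(x,\alpha)\big]=\Big(\int_0^\alpha(g'-s)v\,da-\ell(x,\alpha)+v(x,\alpha)\alpha'\Big)e^g\rho_0\le\big(H(x,g')-g\big)e^g\rho_0.
\end{equation}
The same monotonicity gives $e^g\rho_0\le C(\rho_A+\rho_{-A})$, so $e^gK(x,\alpha)$ tends to $0$ at $\pm\infty$ by (b). Integrating \eqref{eq-calib}, we get $\Delta_H(g)\ge0$. When $g=\ell_a$, we have $\alpha\equiv a$ and \eqref{eq-calib} is an equality. Thus $\Delta_H(\ell_a)=0$.

Now let $g$ be any test function. Let $g^R$ be the continuous function that equals $g$ on $J=[-R,R]$ and is constant on each side of $J$. By (a), the previous step applies to $g^R$ after normalization. We write the entropy as an infimum of integrals of nonnegative functions and keep only the integral over $J$:
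\[
\int H(x,g')e^gd\mu\ge\Ent_\mu(e^{g^R})\ge\inf_{t>0}\int_J\Big(e^g\log\frac{e^g}{t}-e^g+t\Big)d\mu=\int_Jge^gd\mu-M_R\log\frac{M_R}{\mu(J)},
\]
where $M_R=\int_Je^gd\mu$. Letting $R\to\infty$ shows that $H$ is admissible.

Finally let $g$ be a normalized $\mathcal C^1$ extremal, and put $\alpha(x)=b(x,g'(x))$. For each $x$, Lemma~\ref{lem-tangent} applies to $g$ and $\ell_{\alpha(x)}$ at the point $x$. It gives $F_g(x)=F(x,\alpha(x))$ and $g(x)=\ell(x,\alpha(x))$. By the first relation, $\alpha$ is $\mathcal C^1$ and satisfies the identity in \eqref{eq-alpha}. The second then gives $\alpha'=0$.
\end{proof}

\subsection{Application to bounded perturbations}

On the line, the Hamiltonian of Corollary~2.4 of \cite{Gen} can be lowered pointwise until all the extremals \eqref{eq-ga} of the unperturbed inequality reappear.

\begin{corollary}\label{cor-pert}
Let $\phi\in\mathcal C^1(\R)$ be strictly convex and superlinear, with $\int e^{-\phi}dx=1$ and $\int|\phi(x+a)|e^{-\phi(x)}dx<\infty$ for all $a$. Let $U$ be bounded and continuous. Then the probability measure proportional to $e^{-\phi-U}dx$ has a regular admissible Hamiltonian $H$ such that
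\[
0\le H\le e^{2\osc(U)}G_\phi,
\]
and whose $\mathcal C^1$ extremals are exactly the functions $\phi(x)-\phi(x-a)+c$, with $a,c\in\R$.
\end{corollary}

\begin{proof}
We apply Theorem~\ref{thm-mlr} to the probability densities $\rho_a(x)=e^{-\phi(x-a)-U(x)}/Z_a$, with reference measure $\rho_0\,dx$. Here $s(x,a)=\phi'(x)-\phi'(x-a)$, so (a) holds. Since $e^{-\phi}\in W^{1,1}(\R)$ and $e^{-U}$ is bounded and continuous, $Z_a$ and $F$ are $\mathcal C^1$. Differentiation gives
\[
-\partial_aF(x,a)=\iint_{y<x<z}\big(\phi'(z-a)-\phi'(y-a)\big)\rho_a(y)\rho_a(z)\,dy\,dz>0.
\]
When $U=0$, this integral equals $e^{-\phi(x-a)}$. In general, put $w=e^{-U}/Z_a$. Both $\sup w$ and $\sup w/\inf w$ are at most $e^{\osc(U)}$, so
\[
v(x,a)\le\frac{(\sup w)^2}{w(x)}\le e^{2\osc(U)}.
\]
This proves (b). For $b=b(x,p)$ we have $\phi'(x-b)=\phi'(x)-p$, and $p-s(x,a)$ has the sign of $b$ when $a$ lies between $0$ and $b$. Therefore
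\[
e^{-2\osc(U)}H(x,p)\le\int_0^b(p-s(x,a))\,da=\phi(x)-\phi(x-b)-b\,\phi'(x-b)=G_\phi(x,p).\qedhere
\]
\end{proof}

\begin{remark}\label{rem-lattice}
In Corollary~\ref{cor-pert}, let $\phi$ be the Gaussian potential and let $U$ be smooth and $1$-periodic, with $\Phi=\phi+U$ not convex. For every integer $a$ we have $\phi(x)-\phi(x-a)=\Phi(x)-\Phi(x-a)$. So all the integer translates of a measure that is not log-concave are extremal for one inequality. By Theorem~\ref{thm-main}, no admissible Hamiltonian can achieve this for all the real translates.
\end{remark}

\begin{thebibliography}{McC97}

\bibitem[AGK04]{AGK} M. Agueh, N. Ghoussoub and X. Kang. Geometric inequalities via a general comparison principle for interacting gases. \emph{Geom. Funct. Anal.} 14 (2004).

\bibitem[BDK22]{BDK} Z. M. Balogh, S. Don and A. Krist\'aly. Sharp weighted log-Sobolev inequalities: characterization of equality cases and applications. arXiv:2202.05578.

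\bibitem[BK08]{BK} F. Barthe and A. V. Kolesnikov. Mass transport and variants of the logarithmic Sobolev inequality. \emph{J. Geom. Anal.} 18 (2008).

\bibitem[BR08]{BR} F. Barthe and C. Roberto. Modified logarithmic Sobolev inequalities on $\R$. \emph{Potential Anal.} 29 (2008).

\bibitem[Bla65]{Bla} N. M. Blachman. The convolution inequality for entropy powers. \emph{IEEE Trans. Inform. Theory} 11 (1965).

\bibitem[BL00]{BL} S. G. Bobkov and M. Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10 (2000).

\bibitem[CC26]{CC} T. Caillet and F. Coudreuse. Generalized logarithmic Sobolev inequality by the JKO scheme. arXiv:2601.16620.

\bibitem[Car91]{Car} E. A. Carlen. Superadditivity of Fisher's information and logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 101 (1991).

\bibitem[CE02]{Cor} D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.} 161 (2002).

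\bibitem[CEK15]{CK} D. Cordero-Erausquin and B. Klartag. Moment measures. \emph{J. Funct. Anal.} 268 (2015).

\bibitem[Gen08]{Gen} I. Gentil. From the Pr\'ekopa--Leindler inequality to modified logarithmic Sobolev inequality. \emph{Ann. Fac. Sci. Toulouse Math.} 17 (2008); arXiv:0710.5025.

\bibitem[GS21]{GS} G. Germain and Y. Swan. A note on one-dimensional Poincar\'e inequalities by Stein-type integration. arXiv:2112.02638.

\bibitem[LYZ06]{LYZ} E. Lutwak, D. Yang and G. Zhang. Optimal Sobolev norms and the $L^p$ Minkowski problem. \emph{Int. Math. Res. Not.} (2006).

\bibitem[McC95]{Mc1} R. J. McCann. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.} 80 (1995).

\bibitem[McC97]{Mc2} R. J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128 (1997).

\bibitem[Mic09]{Mic} L. Miclo. Monotonicity of the extremal functions for one-dimensional inequalities of logarithmic Sobolev type. In \emph{S\'eminaire de Probabilit\'es XLII}, Lecture Notes in Math. 1979, Springer, 2009.

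\bibitem[San16]{San} F. Santambrogio. Dealing with moment measures via entropy and optimal transport. \emph{J. Funct. Anal.} 271 (2016).

\end{thebibliography}

\end{document}
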